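# What a Weak Teacher Is Worth: A Sharp Rate for Few-Step Generators Trained by Staged Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-step generators are trained by regression onto targets that frozen networks compute, and experiments with Consistency Mid-Training show that even a poor teacher shortens this process. We determine the value of a teacher in a model of such training. A pre-trained denoiser is followed by $R$ regression stages, each solved to population accuracy $1/Q$. A target may use $m$ rounds of denoiser calls and $M$ rounds of calls to earlier students, and the final sampler uses $N$ rounds. A round holds up to $Q\ge d^{16}$ calls, and teacher calls are free. Students have $Q$-bit outputs and are trained on Gaussian-noised data or on data-free inputs.

Suppose that the teacher's excess denoising loss is at most $K$ nats. For data on $[-1,1]^d$, we prove that the best worst-case squared Wasserstein error per coordinate is

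$$\Theta\Big(\min\Big\{1,\frac{K}{\rho\log Q}\Big\}\Big),\qquad \rho=Nm\,(1+M+\dots+M^{R-1}),$$

up to an additive $O(d^{-1/2})$, whenever $\rho\le c\,(d/\log Q)^{1/3}$. The upper bound comes from a mid-training scheme in which the denoiser selects among teacher trajectories. The lower bound holds for every choice of targets, bounded losses and noise schedules in the model, including stop-gradient targets.

## 1 Introduction

Diffusion models sample through a long chain of denoiser calls. Consistency Models (Song et al., 2023), Mean Flow (Geng et al., 2025b) and progressive distillation (Salimans & Ho, 2022) move this chain into training. They repeatedly regress a student onto targets computed by a frozen copy of itself.

Hu, Lai, Mitsufuji and Ermon (2025) proposed *Consistency Mid-Training* (CMT), which first regresses the student onto whole trajectories of a teacher. One of their experiments uses a small teacher whose 8-step FID is 13.44. After post-training, the student reaches a 1-step FID of 3.34 in half the time of training from scratch. Their analysis assumes that the teacher tracks the true flow, so it does not cover this experiment.

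We ask two questions. How much training does it take to turn a denoiser into a few-step generator? How much of that training can an inaccurate teacher save?

We answer both in a model that treats each regression as solved and counts how often targets are rebuilt and how many sequential calls they use. The answer depends on one number, the *reach*

$$\rho=Nm\,(1+M+\dots+M^{R-1}).\tag{1}$$

- **An inaccurate teacher is enough.** For every distribution on the cube and every teacher with error $K$, an explicit scheme has per-coordinate error $O(K/(\rho\log Q)+d^{-1/2})$. The required reach is set by the teacher's error and does not grow with the dimension.
- **No objective in the model does better.** The first term cannot be improved while $\rho\le c(d/\log Q)^{1/3}$. This holds although the targets may use real data and may call earlier students at arbitrary inputs.
- **The cost without a teacher.** For $Q$ polynomial in $d$ and small constant error, a one-step generator trained with consistency-type targets needs $\tilde\Omega(d^{1/3})$ stages. Targets that compose the student twice need $\Omega(\log d)$ stages. A single stage needs trajectories of sequential length $\tilde\Omega(d^{1/3})$.

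These are worst-case statements about near-minimizers of population losses. They do not describe weight initialization, the dynamics of SGD, or total arithmetic cost.

## 2 Preliminaries and Related Work

### 2.1 Diffusion Models and Teachers

Let $p$ be a distribution on $[-1,1]^d$, let $x\sim p$, and let $W$ be an independent Brownian motion. We index the noising process by its signal-to-noise ratio:

$$Y_\gamma=\gamma x+W_\gamma,\qquad D_p(y,\gamma)=\mathbb E[x\mid Y_\gamma=y].$$

The usual noisy sample $x+t\epsilon$ is $Y_\gamma/\gamma$ with $t=\gamma^{-1/2}$. In its own filtration, $Y$ solves $dY_\gamma=D_p(Y_\gamma,\gamma)\,d\gamma+dW'_\gamma$ for a Brownian motion $W'$, and $D_p(Y_\gamma,\gamma)$ is a martingale (see Montanari, 2023). Logarithms are natural.

A *teacher* is any measurable map $\hat D(y,\gamma)\in[-1,1]^d$. Its error is its excess denoising loss,

$$K(\hat D)=\frac12\int_0^d\mathbb E\,\|\hat D(Y_\gamma,\gamma)-D_p(Y_\gamma,\gamma)\|^2\,d\gamma .$$

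If the teacher is the exact denoiser of another distribution $q$ on the cube, then Girsanov's theorem and data processing give

$$K(D_q)\le \mathrm{KL}(p\,\|\,q).\tag{2}$$

### 2.2 Few-Step Generative Modeling as Staged Regression

Fix an integer $Q\ge d^{16}$. A *student* is a measurable map from inputs $u=(y,\gamma,\omega)$ to $\{0,1\}^Q$. The side variable $\omega$ is arbitrary. It may hold a destination time or a random seed.

A *program* is a randomized measurable procedure with unlimited computation and unlimited use of the teacher. It calls the other networks in adaptive *rounds*, with at most $Q$ calls per round at inputs of its choice.

**Definition 2.1.** For positive integers $R,m,M,N$, an *$(R,m,M,N)$-scheme* has three parts.

1. **Pre-training.** The scheme chooses a law for $\gamma$. It receives some $D(y,\gamma)\in[-1,1]^d$ with $\mathbb E\|D(Y_\gamma,\gamma)-D_p(Y_\gamma,\gamma)\|^2\le1/Q$.

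2. **Regression stages $r=1,\dots,R$.** Each stage generates a random input $u$ and a random loss function $\ell:\{0,1\}^Q\to[0,1]$ in one of two ways.
   - In a *data stage*, $(\gamma,\omega)$ has a fixed law, $x^1,\dots,x^Q\sim p$ is an independent minibatch, and $y=\gamma x^1+\sqrt\gamma\,\epsilon$ with independent standard Gaussian $\epsilon$. A program sees $u$ and the minibatch, and returns $\ell$.
   - In a *data-free stage*, a program sees no data and returns both $u$ and $\ell$.

   The program may use $m$ rounds of calls to $D$ and $M$ rounds of calls to $f_1,\dots,f_{r-1}$, in any order. The scheme receives some student $f_r$ with
   $$\mathbb E\,\ell(f_r(u))\le\inf_f\mathbb E\,\ell(f(u))+1/Q .$$

3. **Sampling.** A program with $N$ rounds of calls to $D,f_1,\dots,f_R$ returns $\hat x\in\mathbb R^d$.

Networks that meet these accuracy conditions are *admissible*. The *error* is $W_2^2(\mathrm{Law}(\hat x),p)/d$. We write $\mathcal E(K)$ for the infimum over schemes of the worst error over all $p$, all teachers with $K(\hat D)\le K$, and all admissible networks. Returning the origin shows that $\mathcal E(K)\le1$.

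A stage represents one refresh of a stop-gradient target, followed by regression onto that target. Common targets fit as follows, once outputs are rounded and losses are clipped and rescaled.

| Target | Parameters |
|---|---|
| Consistency training or distillation (Song et al., 2023; Geng et al., 2025a) | $M=1$, $m\le2$ |
| Mean Flow, with its derivative taken by finite differences | $M=1$, $m=1$ |
| Progressive distillation; shortcut models (Frans et al., 2025) | $M=2$, $m\le2$ |
| CMT from a solver that calls $D$ | $R=1$, $m=$ number of solver calls |
| CMT from the weak teacher | $R=1$, no counted calls |

### 2.3 Related Work

**Theory of Flow Map Training.** Shen et al. (2026) and Nath et al. (2026) study the convergence of particular stop-gradient objectives in function space. Tsimpos et al. (2026) and Höppe et al. (2026) identify obstructions to particular ways of straightening a flow. We instead optimize over all objectives with a given training budget.

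**Lower Bounds for Sampling.** Xun & Price (2026) prove that sampling from approximate scores needs $\tilde\Omega(\sqrt d)$ queries. Kou & Wang (2026) prove lower bounds on parallel rounds, and Anari et al. (2024) do so for conditional marginals. We borrow from this literature the use of random codes, the idea of a hierarchy whose levels must be discovered in order, and oracles that are accurate on typical inputs but uninformative elsewhere. Our argument with no regression stage gives a bound of this known type, and we claim no novelty for that case. The new difficulty is that each stage creates a new oracle by averaging over real data. Lemma B.3 controls this operation.

**Drafting and Verification.** Checking cheap drafts with an expensive model is speculative sampling (Leviathan et al., 2023; De Bortoli et al., 2025; Anari et al., 2025). Importance sampling needs about $e^{\mathrm{KL}}$ proposals (Chatterjee & Diaconis, 2018). Splitting a divergence into pieces and recording one proposal index per piece comes from relative entropy coding (Havasi et al., 2019; Theis et al., 2022). Our upper bound uses these ideas to construct regression targets.

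## 3 Mid-Training on Verified Teacher Trajectories

### 3.1 Verified Segments

Set

$$h=d^{-2},\qquad n=d^3,\qquad w=\tfrac14\log Q,\qquad J=\lfloor Q/n\rfloor .$$

For a denoiser $F$, the *$F$-chain* starts from $\gamma_0\sim\mathrm{Unif}[0,h)$ and $y_0\sim\mathcal N(0,\gamma_0I)$. It takes $n$ steps

$$y_{i+1}=y_i+hF(y_i,\gamma_i)+\sqrt h\,\xi_i,\qquad\gamma_{i+1}=\gamma_i+h,$$

with independent standard Gaussians $\xi_i$. A point is *terminal* when $\gamma\ge d$. The *estimate* at $(y,\gamma)$ is $y/\gamma$, clipped to the cube and rounded to multiples of $1/d$.

From a nonterminal point, one *segment* is generated as follows.

1. Draw $J$ independent continuations of the teacher's chain, called drafts.
2. In one round, evaluate $D$ at all their nonterminal points. Put $e_i=(D-\hat D)(y_i,\gamma_i)$.
3. Stop each draft after the first step at which $V=h\sum_i\|e_i\|^2$ reaches $w$, or at its terminal point.
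4. Select one stopped draft with probability proportional to
$$Z=\exp\Big(\sqrt h\sum_i\langle e_i,\xi_i\rangle-\tfrac12V\Big).$$

Let $\omega_i$ hold all the randomness for a segment that starts at index $i$, with $\omega_0,\dots,\omega_{n-1}$ independent. A *state* is $u=(y_i,\gamma_i,\omega_{\ge i})$. Generating a segment defines a deterministic map $G$ on states, which we extend by fixing terminal states.

The *record* of a segment consists of the index of the selected draft and its length. Given a state, a list of records can be replayed using the teacher alone. Invalid lists are read as empty.

### 3.2 Proposed Pipeline

**Pre-Training.** Train $D$ with $\gamma$ uniform on $[0,d)$.

**Mid-Training ($r=1$).** Draw $\gamma$ uniformly from $[0,d)$. Form a state $u$ from noised data and fresh seeds, and generate $m$ segments from it. The target is their list of records together with the estimate at the point reached.

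**Post-Training ($r\ge2$).** Draw $u$ in the same way and generate $m$ segments. Then, $M$ times in succession, call the frozen $f_{r-1}$ at the current state and replay the list it returns. The target is the concatenated list together with the final estimate.

**Sampling.** Draw $(y_0,\gamma_0,\omega)$. Call $f_R$ $N$ times, replaying between calls, and return the last estimate, clipped to the cube.

All procedures stop when they reach a terminal state. A list has at most $n$ records, so each target fits in $Q$ bits for large $d$. The loss is the indicator that the output differs from the target.

The student is a seeded long-jump map for the stochastic sampler, which differs from the probability flow ODE map. For $N=1$, sampling is a single student call and does not use the teacher.

## 4 Theoretical Analysis

**Theorem 4.1.** There are absolute constants $c,C,d_0>0$ such that the following hold for all $d\ge d_0$, $Q\ge d^{16}$, $K\ge0$ and positive integers $R,m,M,N$, with $\rho$ as in (1).

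(i) **Upper Bound.** The pipeline of Section 3 gives
$$\mathcal E(K)\le\frac{64K}{\rho\log Q}+\frac C{\sqrt d}.$$

(ii) **Lower Bound.** If $\rho\le c(d/\log Q)^{1/3}$, then
$$\mathcal E(K)\ge\frac1{600}\min\Big\{1,\frac K{120\,\rho\log Q}\Big\}-\frac1Q .$$
This holds even if the teacher is the exact denoiser of a known distribution $q$ with $\mathrm{KL}(p\|q)\le K$.

The proofs are in Appendices A and B. Both bounds come from the same quantity. A segment corrects about $\log Q$ nats of teacher error. The hard distribution is a tree in which each level hides about $\log Q$ nats from the teacher. A denoiser reveals two further levels, and a regression stage reveals only two more than its target program can reach by making calls.

**Corollary 4.2.** Let $2Cd^{-1/2}\le\varepsilon\le1/2000$ and $T=K/(\varepsilon\log Q)$. Assume $1\le T\le c(d/\log Q)^{1/3}$. The least budget for a one-round sampler with worst-case error at most $\varepsilon$ is:

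- $R=\Theta(T)$ stages when $M=1$ and $m=O(1)$;
- $R=\log_2T\pm O(1)$ stages when $M=2$ and $m=O(1)$;
- $m=\Theta(T)$ denoiser rounds per target when $R=1$.

*Proof.* Take $C\ge1$. By (i), $\rho\ge128T$ suffices. By (ii), $\rho\le T/(2\cdot10^5)$ does not. Substitute (1). ∎

The bounds without a teacher in Section 1 follow from (ii) with $K$ large.

The restriction on student inputs in Definition 2.1 is necessary. The lower bound fails if the denoiser may encode the data into the input, as in the inversion of Huberman-Spiegelglas et al. (2024).

**Proposition 4.3.** If a program that sees data may also choose the student's input, then $R=m=N=1$ attains error $O(d^{-1/2})$ without a teacher.

## 5 Conclusion

In the staged regression model, training divides a teacher's error by $\rho\log Q$, and this is optimal up to constants in the range of Theorem 4.1. Trajectory length, target refreshes and sampling steps trade against each other according to (1). Two questions remain open. One is the rate when $\rho$ exceeds $(d/\log Q)^{1/3}$. The other is whether the upper bound can be attained with deterministic ODE trajectories and the standard squared loss.

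## Appendix A: Analysis of the Pipeline

We compare three laws on paths $(\gamma_0,y_0,\dots,y_n)$:

- $\mathbb P^*$ is the law of the noising path $y_i=Y_{\gamma_i}$, with $\gamma_0$ independent and uniform on $[0,h)$;
- $\mathbb P^D$ is the law of the $D$-chain;
- $\mathbb P^G$ is the law obtained by concatenating segments from the chain's initial distribution.

For an independent uniform index $i\in\{0,\dots,n-1\}$, the time $\gamma_i$ is uniform on $[0,d)$.

**Lemma A.1.** $\mathrm{TV}(\mathbb P^*,\mathbb P^D)\le d^{-1/2}$.

*Proof.* By convexity, the divergence between the initial laws is at most $hd/2$. By Girsanov's theorem, the later steps add at most

$$\frac12\,\mathbb E\sum_{i<n}\int_{\gamma_i}^{\gamma_{i+1}}\|D_p(Y_\gamma,\gamma)-D(Y_{\gamma_i},\gamma_i)\|^2\,d\gamma .$$

The difference splits orthogonally into a martingale increment and the error of $D$ at $\gamma_i$. The expected squared martingale increments over the grid sum to at most $\mathbb E\|x\|^2\le d$. The display is therefore at most $hd/2+d/(2Q)$. The total divergence is at most $2/d$, and Pinsker's inequality applies. ∎

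**Lemma A.2.** $\mathrm{TV}(\mathbb P^D,\mathbb P^G)\le3d^{-3/2}$.

*Proof.* Fix the start of a segment. A draft stops at a bounded stopping time, and $Z$ is the density of the stopped $D$-chain with respect to the stopped teacher chain.

Each step adds at most $4hd\le1$ to $V$, so $V\le w+1$. The variable $Z^2e^{-V}$ is a stopped exponential martingale with mean one. Hence $\mathbb EZ^2\le e^{w+1}=eQ^{1/4}$.

Let $\varphi\in[0,1]$ be a function of the stopped path. Put $\bar Z=J^{-1}\sum_kZ_k$ and $\hat\varphi=\sum_kZ_k\varphi_k/\sum_kZ_k$, where $k$ indexes drafts. The selected draft gives $\varphi$ the mean $\mathbb E\hat\varphi$, and the stopped $D$-chain gives it the mean $\mathbb E[\bar Z\hat\varphi]$. These differ by at most

$$\mathbb E|\bar Z-1|\le\sqrt{\mathbb EZ^2/J}\le\sqrt{2en}\;Q^{-3/8}.$$

Concatenating stopped $D$-chains gives the $D$-chain, and there are at most $n$ segments. The total distance is at most $\sqrt{2e}\,n^{3/2}Q^{-3/8}\le3d^{-3/2}$. ∎

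**Proof of Theorem 4.1(i).** Put $\rho_0=0$ and $\rho_r=m+M\rho_{r-1}$, so that $\rho=N\rho_R$. We may assume $R\le n$. Otherwise we sample from $f_n$, since $\rho_n\ge n$ segments always finish the path.

*Reduction to one orbit.* Call a nonterminal state *faulty* if some $f_r$ differs there from its target, where the target is computed with the actual $f_{r-1}$. Let $u_0$ be the sampler's initial state, and suppose that no state in the orbit $u_0,G(u_0),G^2(u_0),\dots$ is faulty.

By induction on $r$, at every nonterminal state of this orbit, $f_r$ returns the next $\rho_r$ records, or all remaining records if there are fewer. It also returns the correct estimate. So if the orbit has at most $\rho$ segments, the sampler returns the estimate at its terminal point.

*Faulty states are rarely visited.* Each target is a deterministic function of the input, so each minimal risk is zero. Let $\beta(y,\gamma)$ be the probability over fresh seeds that the state is faulty. Admissibility gives

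$$\mathbb E^*\sum_{i<n}\beta(y_i,\gamma_i)\le nR/Q\le d^{-10}.$$

Under $\mathbb P^*$, the probability that some $\beta(y_i,\gamma_i)$ exceeds $d^{-5}$ is thus at most $d^{-5}$.

When a segment starts at index $i$, the seeds $\omega_{\ge i}$ are independent of the past. The probability that the orbit visits a faulty state with $\beta\le d^{-5}$ is therefore at most $nd^{-5}=d^{-2}$.

*The orbit has few segments.* Let $V_{\rm tot}=h\sum_{i<n}\|e_i\|^2$. Every segment except the last contributes at least $w$. More than $\rho$ segments thus force $V_{\rm tot}\ge\rho w$. Since

$$\mathbb E^*V_{\rm tot}=\int_0^d\mathbb E\|D-\hat D\|^2\,d\gamma\le4K+2d/Q,$$

this event has $\mathbb P^*$-probability at most $16K/(\rho\log Q)+8d/Q$.

*Conclusion.* By Lemmas A.1 and A.2, we can couple the orbit's path with the noising path of some $x\sim p$ so that they differ with probability $O(d^{-1/2})$. Outside an event of probability $16K/(\rho\log Q)+O(d^{-1/2})$, the output is then the estimate at $Y_{\gamma_n}$.

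That estimate has mean squared distance at most $4$ from $x$, because $\gamma_n\ge d$. Any two points of the cube have squared distance at most $4d$. Dividing by $d$ proves the bound. ∎

**Proof of Proposition 4.3.** Draw a noising path from the data. In one round, compute all the innovations

$$\xi_i=\big(y_{i+1}-y_i-hD(y_i,\gamma_i)\big)/\sqrt h .$$

The tuple $(\gamma_0,y_0,\xi)$ and the path determine each other. Use the tuple as the side variable of the input, with $y=0$ and $\gamma=0$. Use the terminal estimate as the target, with the zero-one loss.

By Lemma A.1, the law of the tuple is within $d^{-1/2}$ in total variation of its known law under $\mathbb P^D$. The sampler draws the tuple from that law and calls the student once. It can be coupled to return the terminal estimate of a true noising path, except with probability $d^{-1/2}+1/Q$. ∎

## Appendix B: Proof of the Lower Bound

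Fix a scheme and set

$$L=10\rho,\quad B=Q^{12},\quad \eta=Q^{-6},\quad b=\lfloor d/L\rfloor,\quad \pi=\min\Big\{1,\frac K{L\log B}\Big\}.$$

Let $A$ be an alphabet of size $B^2$. By taking $c$ small, we have $b\ge C_1L^2\log Q$ for any chosen absolute constant $C_1$.

We have $R,m,N\le\rho\le d$. Also $M\le\rho$ unless $R=1$, in which case there are no earlier students. So every program makes at most $Q^2$ counted calls.

### B.1 The Hard Distributions

We first construct a wiretap code (Wyner, 1975). Put $s_1=1/4$ and $s_0=s_1/(1+1/L)$.

**Lemma B.1.** There are distributions $\lambda_a$ on $\{\pm1\}^b$, indexed by $a\in A$, with the following properties. Here $X\sim\lambda_a$ and $\epsilon$ is standard Gaussian.

(a) The supports for different symbols are at Hamming distance at least $b/10$.

(b) For every $s\ge s_1$ and every $a$, maximum likelihood recovers $a$ from $\sqrt sX+\epsilon$ with error probability at most $\eta$.

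(c) For every $s\le s_0$ and every $a$, the law of $\sqrt sX+\epsilon$ is within $\eta$ in total variation of its law for uniform $X$.

*Proof.* For uniform $X$, the information density of the channel is

$$\imath_s=\sum_{l\le b}\Big[\log2-\log\big(1+e^{-2s-2\sqrt sX_l\epsilon_l}\big)\Big].$$

Write its mean as $bI(s)$. For $s\le1/4$, it is a $\sqrt b$-Lipschitz function of the standard Gaussian vector $(X_l\epsilon_l)_l$. Each one-sided deviation by $b\theta$ thus has probability at most $e^{-b\theta^2/2}$.

The identity of Guo et al. (2005) gives $I'(s)=\frac12(1-\mathbb E\tanh^2(s+\sqrt s\epsilon_1))$, which lies in $[1/3,1/2]$ on this range. Hence $I(s_1)\le1/8$, and $I(s_1)-I(s_0)\ge6\theta$ for $\theta=1/(84L)$.

Give each symbol $H=\lceil e^{b(I(s_0)+2\theta)}\rceil$ independent uniform codewords, and let $\lambda_a$ be uniform on them. For large $C_1$,

$$H|A|\le e^{b(I(s_1)-2\theta)}\le e^{b/8}.$$

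We use two standard bounds, valid for every real $\tau$.

- By random coding (Shannon, 1957), the expected average decoding error at $s_1$ is at most $\Pr(\imath_{s_1}\le\tau)+H|A|e^{-\tau}$.
- By soft covering (Cuff, 2013), the expected distance in (c) at $s_0$ is at most $\Pr(\imath_{s_0}>\tau)+\frac12\sqrt{e^\tau/H}$.

Take $\tau=b(I(s_1)-\theta)$ in the first and $\tau=b(I(s_0)+\theta)$ in the second. Both bounds are then at most $2e^{-b\theta^2/2}\le\eta/(4|A|)$. By Markov's inequality, the decoding errors summed over $a$ exceed $\eta$ with probability at most $1/4$. The same holds for the summed distances.

By Hoeffding's inequality and a union bound, (a) fails with probability at most $e^{b/4}e^{-0.32b}<1/4$. So some code meets all three conditions. Data processing extends the two summed bounds to $s\ge s_1$ and $s\le s_0$, respectively. ∎

**The tree.** A *node* is a word over $A$ of length at most $L$. Independently for each node $v$ with $|v|<L$, draw a uniform subset $S_v\subset A$ of size $B$. We call this family the *table*. A node is *in the tree* if each of its symbols lies in the set attached to the preceding prefix.

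**The data.** Draw a *path* $z$ as follows. With probability $1-\pi$, it is the empty word, and $x=0$. Otherwise $z$ is uniform among the $B^L$ leaves of the tree, and

$$x=(\alpha_1X_1,\dots,\alpha_LX_L,0,\dots,0),\qquad\alpha_i^2=(1+1/L)^{1-i}\in[1/3,1],$$

with independent $X_i\sim\lambda_{z_i}$. This defines $p$.

**The teacher.** Define $q$ in the same way, with nonempty paths uniform on $A^L$. It does not depend on the table. Data processing gives $\mathrm{KL}(p\|q)\le\pi L\log B\le K$. By (2), $\hat D=D_q$ is an allowed teacher for every table. Its use by a program is a fixed computation.

### B.2 Local Networks

For an input $u=(y,\gamma,\omega)$, let $j$ be the number of blocks with $\gamma\alpha_i^2\ge s_1$. Lemma B.1(b) applies to blocks $i\le j$, and Lemma B.1(c) applies to blocks $i\ge j+2$.

Let $v(u)\in A^j$ be the blockwise maximum likelihood decoding of the first $j$ blocks of $y$. It does not depend on the table. The *anchor* $\bar v(u)$ is the longest prefix of $v(u)$ that is in the tree.

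For nodes $v',v$, let $\mathrm{dist}(v',v)$ be $|v'|$ minus the length of their longest common prefix. It counts the levels by which $v'$ has left the path to $v$.

A table-dependent network is *$\delta$-local* if its output is a fixed function of $u$, $\bar v(u)$, and the sets $S_{v'}$ with $\mathrm{dist}(v',\bar v(u))<\delta$.

For a program, the *height* of a node is its smallest distance to the paths of the minibatch. If there is no minibatch, the height is the length of the node.

**Lemma B.2 (Reach of a program).** Consider a program whose initial information is independent of the table, given its minibatch paths. Suppose that its rounds call networks with localities $\delta^{(1)},\delta^{(2)},\dots\ge1$, and that always $1+\sum_k\delta^{(k)}\le\Delta$.

Then it has a truncated version that, given the paths, uses the table only at nodes of height less than $\Delta$. The two versions agree except with probability $Q^2/B$, averaged over the table.

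*Proof.* Given the paths, the sets at nodes of positive height are independent and uniform. Reveal all sets of height less than $\Delta_1=1$. Inductively, suppose that the calls of round $k$ are determined by the initial information, the program's randomness, and the sets of height less than $\Delta_k$.

Consider one such call $u$. Its anchor has height greater than $\Delta_k$ only if $v(u)$ has a prefix of height $\Delta_k+1$ that is in the tree. The parent of that prefix has an unrevealed set, which contains the required symbol with probability $1/B$. The truncated program stops with a fixed output if any call has such an anchor.

Otherwise, every anchor has height at most $\Delta_k$. The answers then depend only on sets of height less than $\Delta_{k+1}=\Delta_k+\delta^{(k)}$, and so does the decision to stop. Reveal these sets and continue. A union bound over the calls completes the proof. ∎

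### B.3 One Regression Stage

A target program sees complete paths, so it can read the table at every depth. The next lemma shows that this deep information averages out in the regression.

**Lemma B.3.** Suppose that the program of a stage satisfies Lemma B.2 with bound $\Delta$. Then there is a $(\Delta+1)$-local student whose excess risk, averaged over the table, is at most $Q^{-4}$.

*Proof.* For a data-free stage, take an exact minimizer of the risk defined by the truncated program. It depends only on sets at nodes of length less than $\Delta$, so it is $\Delta$-local. Its expected excess risk is at most $2Q^2/B$.

Now consider a data stage.

*Step 1: An ideal experiment.* Let $z^1$ be the path of $x^1$. When $z^1$ is nonempty, change the law of $y$ given $(z^1,\gamma,\omega)$ as follows.

- Condition each block $i\le j$ on being decoded correctly.
- Keep block $j+1$ and the padding unchanged.
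- Draw each block $i\ge j+2$ from the symbol-independent law of Lemma B.1(c).

Then draw $x^1$ from its original conditional law given $(z^1,u)$. For every table, this changes the experiment by at most $L\eta$ in total variation. Finally, replace the program by its truncation.

For a fixed table, these changes alter the risks of all students by at most a common amount, whose mean is at most $L\eta+Q^2/B$. We work in the ideal experiment until the last step.

*Step 2: The posterior.* Given $u$ and the table, $z^1$ is either empty or an extension of $v(u)$. The second case requires $\bar v(u)=v(u)$. In that case, each symbol after position $j+1$ is uniform on the set attached to its preceding prefix.

Both the anchor and the density of $u$ given the table are determined by the sets at prefixes of the anchor, including the anchor itself. Let $\mathcal H$ consist of $u$, $\bar v=\bar v(u)$, and all sets with $\mathrm{dist}(\cdot,\bar v)\le\Delta$. It follows that, given $\mathcal H$, the remaining sets are independent and uniform.

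For $o\in\{0,1\}^Q$, define

$$\Lambda(o)=\mathbb E[\ell(o)\mid u,\text{table}],\qquad\bar\Lambda(o)=\mathbb E[\Lambda(o)\mid\mathcal H].$$

Let $f(u)$ be the first minimizer of $\bar\Lambda$. This student is $(\Delta+1)$-local.

*Step 3: Bounded differences.* Every remaining node has a unique prefix $g$ with $\mathrm{dist}(g,\bar v)=2$. Group the remaining sets by $g$. Let $c_g$ be the probability, given $u$ and the table, that some minibatch path passes through $g$. It depends only on sets at distance at most $1$ from $\bar v$, so it is $\mathcal H$-measurable.

The path $z^1$ can pass through $g$ only if $g$ extends $v(u)$ by two symbols. The second of these symbols is uniform on a set of size $B$, so the probability is at most $1/B$. Each other path also passes through $g$ with probability at most $1/B$. No path passes through two such nodes. Therefore

$$c_g\le Q/B,\qquad\sum_gc_g\le Q,\qquad\sum_gc_g^2\le Q^2/B .$$

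Now change the sets in the group of $g$. This does not change the conditional probability of any tuple of paths that avoids $g$. A node $v'$ in the group satisfies $|v'|\ge|g|+\Delta-1$, so for such a tuple its height is at least $\Delta$. The truncated program therefore does not use it. Hence $\Lambda(o)$ changes by at most $c_g$.

*Step 4: Concentration.* By the bounded differences inequality (McDiarmid, 1989), given $\mathcal H$, the variable $\bar\Lambda(o)-\Lambda(o)$ is sub-Gaussian with variance proxy $Q^2/(4B)$. There are $2^Q$ outputs, so

$$\mathbb E\max_o\big(\bar\Lambda(o)-\Lambda(o)\big)\le\sqrt{Q^3/B}.$$

Since $f(u)$ is $\mathcal H$-measurable,

$$\mathbb E\Lambda(f(u))=\mathbb E\min_o\bar\Lambda(o)\le\mathbb E\min_o\Lambda(o)+\sqrt{Q^3/B}.$$

The term $\mathbb E\min_o\Lambda(o)$ is the mean of the minimal risk over all students, including those that depend on the whole table. By Step 1, the expected excess risk in the original experiment is at most

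$$\sqrt{Q^3/B}+2L\eta+2Q^2/B\le Q^{-4}.\qquad∎$$

### B.4 Proof of Theorem 4.1(ii)

**Pre-training.** Apply Lemma B.3 with $\Delta=1$ to a data stage with no calls. Use the scheme's law for $\gamma$, outputs that encode the grid of spacing $1/Q$ in the cube, and the loss $\|o-x^1\|^2/(4d)$. This gives a $2$-local denoiser $D$. Whenever its excess risk is at most $Q^{-2}$,

$$\mathbb E\|D-D_p\|^2\le4d/Q^2+d/Q^2\le1/Q .$$

**Regression stages.** Apply Lemma B.3 to the stages in order. The resulting $f_r$ is $\delta_r$-local, where

$$\delta_0=0,\qquad\delta_r=2+2m+M\delta_{r-1}.$$

This sequence is increasing, and $\delta_R\le4m(1+M+\dots+M^{R-1})$. By Markov's inequality, all $R+1$ excess risks are at most $Q^{-2}$, except on a set of tables of probability at most $(R+1)Q^{-2}$. Outside that set, all the networks are admissible.

**Sampling.** We have $1+N\delta_R\le5\rho=L/2$. By Lemma B.2, the truncated sampler uses only sets at nodes of length less than $L/2$.

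Decode its output to a word $\hat z\in A^L$ by choosing, in each block $i$, a symbol $a$ for which $\alpha_i\,\mathrm{supp}\,\lambda_a$ is nearest. Given the sets used by the sampler, any fixed word of length $L$ is in the tree with probability at most $B^{-L/2}$. At most $2^L|A|^{L/10}=2^LB^{L/5}$ words lie within Hamming distance $L/10$ of $\hat z$.

For the original sampler, the probability that some leaf of the tree is this close to $\hat z$ is thus at most

$$(2B^{-3/10})^L+Q^2/B\le Q^{-3}.$$

By Markov's inequality, this probability conditional on the table is at most $1/Q$, except on a set of tables of probability at most $Q^{-2}$. Since $(R+2)Q^{-2}<1$, we can fix a table outside both exceptional sets.

**Wasserstein error.** Suppose that $\hat z$ differs from every leaf in more than $L/10$ positions. Let $x$ be any data point with a nonempty path $z$. By Lemma B.1(a) and nearest-symbol decoding, every block with $\hat z_i\ne z_i$ contributes at least $\alpha_i^2b/10\ge b/30$ to $\|\hat x-x\|^2$. Hence

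$$\|\hat x-x\|^2\ge bL/300\ge d/600 .$$

Under any coupling of $\hat x$ with $x\sim p$, both conditions hold with probability at least $\pi-1/Q$. The error is therefore at least $(\pi-1/Q)/600$. Since $L\log B=120\rho\log Q$, this proves the theorem. ∎
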